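# Limits to critical surfaces of integrated information in mean field kinetic Ising models

Claude

*Autonomous unpublished manuscript*

## Abstract

Aguilera and Di Paolo found that integrated information $\varphi$ diverges at critical points of mean field kinetic Ising networks. They evolved an agent that keeps this divergence over a surface of environments, and suggested that heterogeneity would reinforce the effect. We establish limits on such improvements for their linear response measure, at stationary states of networks with finitely many regions. With nonnegative couplings and fields, in the largest stationary state, the homogeneous model is extremal, and the set of log-temperatures on which $\varphi\ge L$ has measure at most $3/(8L^2)$. With arbitrary signs, criticality on a positive-measure set of a polynomial family requires a *frozen core*: a subnetwork that is critical by itself and whose activity is exactly independent of the parameters. This explains the couplings of the evolved agent. Finally, we minimize over all partitions that isolate finitely many current spins, at states with bounded linearized dynamics. For almost all environmental fields, an agent that receives input then has $\varphi(\tau)=O(\tau^{1-1/n})$ over a time span $\tau$, where $n$ is the rank of its region sizes over the rationals. We construct agents that attain this bound for every $n\geq2$.

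## I. Introduction

An organism has to hold together while its surroundings change, and it also has to respond to them. Integrated information theory (IIT) measures the first ability by the effect of the least damaging partition of a system [1]. We study how far the two abilities are compatible in very large systems.

Aguilera and Di Paolo [2] adapted the IIT measure $\varphi$ to kinetic Ising networks made of a few infinite regions. In the homogeneous network, $\varphi$ diverges with exponent $1/2$ at the critical point. They then optimized a two-region agent in several environments. They observed numerically that its divergence persists on a *critical surface*, which includes agent–environment couplings $|J_c|\lesssim1.21$, and they interpreted this as self-regulation. By analogy with the extended critical regions of heterogeneous brain models [3], they expected such surfaces to survive with more regions and to be reinforced by heterogeneity.

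Later work examined the link between integration and criticality in finite models [4, 5], developed its meaning for cognition [6], and computed a geometric measure of integration in the thermodynamic limit [7]. For other versions of IIT there are upper bounds [8] and systems with arbitrarily large integration [9]. These bounds and constructions concern the amount of integration at given parameters. To our knowledge, the range of parameters over which it can be sustained has not been bounded, and the structure of critical surfaces has not been described.

After defining the model, we address three questions.

- **Can heterogeneity widen the critical region?** In the largest stationary state of an excitatory network, the homogeneous model maximizes every convex, increasing functional of $\varphi$ integrated over log-temperature. The exponent $1/2$ cannot be exceeded there (Theorem 1).
- **What makes a critical surface possible?** For any signs and any finite number of regions, a critical surface in a polynomial family requires a frozen core (Theorem 2). This classifies all critical surfaces of the architecture used in [2].
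- **How integrated can an agent be if it receives input?** At states with bounded linearized dynamics, and for almost all environmental fields, $\varphi(\tau)$ grows at most as $\tau^{1-1/n}$ (Theorem 3). It is bounded for regions of equal size. The exponent is attained, and a zero-field version of the construction has a critical surface that is unbounded in $J_c$ (Theorem 4).

The main tool for the last two questions is Ax's theorem on the transcendence of exponentials [10]. Frozen cores are a nonlinear counterpart of the fixed modes of linear control theory [11].

## II. Model

### A. Mean field kinetic Ising model

A network has $k$ regions. Region $i$ contains $r_iN$ spins, with $r_i>0$ and $\sum_i r_i=1$. As $N\to\infty$, parallel updating gives the dynamics of the magnetizations,

$$m(t+1)=\tanh\big(H+Jm(t)\big),\tag{1}$$

where $H\in\mathbb R^k$ holds the fields and $J\in\mathbb R^{k\times k}$ the couplings. Scalar functions and inequalities act on vectors entrywise, and $x\circ y$ is the entrywise product.

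At a stationary state $m$ we write

$$h=H+Jm,\qquad D=\operatorname{diag}(1-m_i^2),\qquad \Lambda=DJ .$$

The state is *stable* if $\Lambda$ has spectral radius less than one. It is *weakly stable* if the powers of $\Lambda$ are bounded, and *critical* if $\det(I-\Lambda)=0$.

### B. Integrated information $\varphi$

A mechanism $\mathcal M$ is a set of regions, and $\Pi_{\mathcal M}$ is the projection onto its coordinates. A partition isolates $c_j$ current spins of each region $j\in\mathcal M$ and replaces their output to $\mathcal M$ by noise. This multiplies $J_{ij}$ by $1-c_j/(r_jN)$ for $i,j\in\mathcal M$. The other regions operate normally.

Start from a stationary state and put $x_j=c_j/r_j$, with $x_j=0$ outside $\mathcal M$. The limit of $N(m-m^{cut}(\tau))$ is

$$\xi(\tau)=\sum_{t=0}^{\tau-1}\Lambda^tDf,\qquad f=\Pi_{\mathcal M}J(x\circ m).\tag{2}$$

We call $f$ the *forcing* and $\xi$ the *response*. Following Eq. (10) of [2], we define

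$$\varphi^c_{\mathcal M}(\tau)=\frac12\sum_{i=1}^k r_i|\xi_i(\tau)|,\qquad \varphi_{\mathcal M}(\tau)=\inf_{c\in\mathbb Z_{\ge0}^{\mathcal M}\setminus\{0\}}\varphi^c_{\mathcal M}(\tau).\tag{3}$$

At stable states we also allow $\tau=\infty$.

The definition in [2] ranges over all bipartitions, while the computations there isolate a single current spin. We admit any finite number of current spins, because their effects can cancel when couplings have both signs. Our upper bounds remain valid if further partitions are admitted. Our lower bounds refer to (3).

### C. Critical surfaces

Integrated information can diverge in two ways. The value $\varphi_{\mathcal M}(\infty)$ may tend to infinity along a convergent sequence of networks and stable states. Alternatively, $\varphi_{\mathcal M}(\tau)$ may be unbounded in $\tau$ at one weakly stable state. In both cases the state at which divergence occurs is critical, since otherwise

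$$\xi(\tau)=(I-\Lambda^\tau)(I-\Lambda)^{-1}Df$$

stays bounded for any fixed partition.

A *family* of networks has fixed sizes, with $J(\theta)$ and $H(\theta)$ polynomial in $\theta\in\mathbb R^d$. It has a *critical surface* if critical states exist for a set of $\theta$ of positive Lebesgue measure. In [2], $\theta=(J_c,J_{EE})$.

A *branch* is an analytic map $\theta\mapsto m(\theta)$ from an open ball to stationary states of the corresponding networks. Region $i$ is *frozen* on the branch if $m_i$ is constant.

Let $h^0$ be the value of $h$ at the centre of the ball. Let $V\subseteq\mathbb R^k$ be the smallest subspace spanned by rational vectors that contains every $h(\theta)-h^0$. Region $i$ is frozen exactly when the $i$th coordinate vanishes on $V$. The following lemmas are proved in the Appendix.

**Lemma 1.** *If a polynomial $W(\theta,m)$ vanishes along a branch, then $W(\theta,\tanh h)=0$ for all $\theta\in\mathbb R^d$ and all $h\in h^0+V$.*

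**Lemma 2.** *In every family there are countably many branches such that, for almost every $\theta$, each stationary state at $\theta$ lies on one of them.*

Lemma 1 lets us vary the parameters and the state independently in any polynomial identity, even where the state is no longer stationary.

## III. Results

### A. Heterogeneity in excitatory networks

Call a network *excitatory* if $J\ge0$ and $H\ge0$. At inverse temperature $\beta>0$ its parameters are $(\beta J,\beta H)$. Iterating (1) from $m=\mathbf 1$ gives its largest stationary state $m(\beta)$, which is nonnegative and nondecreasing in $\beta$.

Let $\varphi(\beta)$ be the integrated information of the whole network in this state, with $\tau=\infty$. If some $m_j=0$, isolating a spin of region $j$ has no effect at any $\tau$, and we set $\varphi(\beta)=0$. Otherwise the state is stable, as shown below.

Let $\varphi_0(\beta)$ be the value for the homogeneous model, $k=1$, $J=1$, $H=0$. For $\beta>1$, Eq. (3) gives $\varphi_0=\Psi(m)$, where

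$$\Psi(m)=\frac{m\,\sigma(m)}{2(1-\sigma(m))},\qquad \sigma(m)=\frac{(1-m^2)\operatorname{artanh}m}{m}=1-\sum_{l\ge1}\frac{2m^{2l}}{4l^2-1}.\tag{4}$$

In particular $\varphi_0\sim\frac{\sqrt3}{4}(\beta-1)^{-1/2}$ as $\beta\downarrow1$, as found in [2].

**Theorem 1.** *For every excitatory network and every nondecreasing function $w:[0,\infty)\to[0,\infty)$,*

$$\int_0^\infty\varphi\,w(\varphi)\,\frac{d\beta}{\beta}\ \le\ \int_0^\infty\varphi_0\,w(\varphi_0)\,\frac{d\beta}{\beta}.\tag{5}$$

*In particular, whatever the number and sizes of the regions,*

$$\int_0^\infty\varphi\,\frac{d\beta}{\beta}\le\frac12,\qquad \int_{\{\varphi\ge L\}}\frac{d\beta}{\beta}\le\frac{3}{8L^2}\quad(L>0).\tag{6}$$

*Proof.* At any strictly positive stationary state,

$$\Lambda m=D(h-\beta H)\le Dh=\sigma(m)\circ m<m.\tag{7}$$

Since $\Lambda\ge0$, the state is stable, and $G=(I-\Lambda)^{-1}\Lambda\ge0$.

Such a state is unique by the usual concavity argument. Suppose $m$ and $\tilde m$ are both positive and stationary, with $t=\min_i\tilde m_i/m_i<1$. Then $\tilde m\ge\tanh(th)>tm$, a contradiction. Uniqueness, monotonicity and the implicit function theorem show that $\{\beta:m(\beta)>0\}$ is empty or an open half-line on which $m$ is analytic. We work on this half-line.

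As $G\ge0$, the cost $\varphi^c$ is linear in $c$, and the minimum is attained by a single spin. Hence $2\varphi\,r_j\le (r^{\mathsf T}G)_j\,m_j$ for each $j$. For every real vector $x\ge0$ it follows that

$$2\varphi\;r^{\mathsf T}x\le r^{\mathsf T}G(x\circ m).\tag{8}$$

We make two choices of $x$. Write $\bar m=r^{\mathsf T}m$.

First take $x=\mathbf 1$. Differentiating the stationarity equation and using (7) gives $\beta\,dm/d\beta=(I-\Lambda)^{-1}Dh\ge Gm$. Therefore

$$2\varphi\le\beta\,\frac{d\bar m}{d\beta}.\tag{9}$$

Next take $x=\mathbf 1-\sigma(m)$. By (7), $x\circ m\le(I-\Lambda)m$, so $G(x\circ m)\le\Lambda m\le\sigma(m)\circ m$. Therefore

$$\varphi\le\frac{\sum_ir_i\,m_i\sigma(m_i)}{2\sum_ir_i\,(1-\sigma(m_i))}\le\Psi(\bar m).\tag{10}$$

The last step is Jensen's inequality, since the series in (4) shows that $m\sigma(m)$ is concave and $1-\sigma(m)$ is convex on $[0,1)$.

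By (9) and (10), the left side of (5) is at most $\frac12\int_0^1w(\Psi(m))\,dm$. In the homogeneous model both inequalities are equalities and $\bar m$ runs over $(0,1)$. This proves (5). For (6), take $w=1$ and $w=\mathbf 1_{[L,\infty)}$, and use $\Psi(m)\le3/(4m)$. ∎

The homogeneous model attains the first bound in (6). Its set $\{\varphi_0\ge L\}$ has logarithmic measure asymptotic to $3/(16L^2)$, so for large $L$ no excitatory architecture gains more than a factor of two. A divergence $|\beta-\beta_c|^{-a}$ would produce a set of measure of order $L^{-1/a}$, which forces $a\le1/2$.

The sign assumption is needed. Let $y=(1,\sqrt2,-\sqrt3)$, choose sizes with $r^{\mathsf T}y=0$, and choose $u\ne0$ orthogonal to $r$ and $r\circ y$. Take $H=0$ and

$$J=\mathbf 1r^{\mathsf T}+g\,u\,(r\circ y)^{\mathsf T},$$

which is a form of balanced amplification [12]. For $\beta>1$ the homogeneous state $m\mathbf 1$ is stationary, and $\Lambda$ has eigenvalues $\sigma(m),0,0$. With $|c|=\sum_jc_j$,

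$$\xi(\infty)=2\varphi_0|c|\,\mathbf 1+g\,m\sigma(m)\,(y^{\mathsf T}c)\,u .$$

Hence $\varphi^c\ge\frac12r^{\mathsf T}\xi=|c|\varphi_0$. On a compact interval in $(1,\infty)$, this leaves only finitely many $c$ that could cost less than $L$, and each has $y^{\mathsf T}c\ne0$. For large $g$ we thus have $\varphi\ge L$ on the whole interval. These values are large but finite, and we now turn to divergence.

### B. The structure of critical surfaces

Couplings and fields may now have any signs. A network might be expected to stay critical by compensation, with its gains $1-m_i^2$ shifting so as to offset each change of environment. The next theorem shows that this never suffices.

**Theorem 2.** *In any family, for almost every $\theta$, each critical state at $\theta$ lies on a branch of critical states whose set $\mathcal F$ of frozen regions is nonempty. Moreover,*

$$\det\big(I-D_{\mathcal F}\,J_{\mathcal F\mathcal F}(\theta')\big)=0\qquad\text{for all }\theta'\in\mathbb R^d,\tag{11}$$

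*where $D_{\mathcal F}$ holds the constant gains of the frozen regions.*

We call $\mathcal F$ the frozen core. Equation (11) says that it remains critical when all other regions are clamped.

*Proof.* Let $W(\theta,m)=\det\big(I-\operatorname{diag}(1-m_i^2)J(\theta)\big)$. On each branch from Lemma 2, $W$ is analytic in $\theta$, so it vanishes identically or only on a null set. After discarding countably many null sets, we may assume that the given state lies on a branch where $W\equiv0$.

Choose $v\in V$ with $v_i\ne0$ for every $i\notin\mathcal F$. By Lemma 1, $W(\theta',\tanh(h^0+sv))=0$ for all $\theta'$ and $s$. As $s\to\infty$, the gains outside $\mathcal F$ tend to zero and those in $\mathcal F$ do not change. The limit is (11). If $\mathcal F$ were empty, the limit would read $1=0$. ∎

**Corollary 1.** *For any $J$ and $H$, the network $(\beta J,\beta H)$ has a critical state for at most $2^{O(k^2)}$ values of $\beta$.*

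*Proof.* Equation (11) fails at $\beta=0$, so the critical values form a null set. The critical pairs $(\beta,h)\in\mathbb R^{k+1}$ are the common zeros of polynomials of degree at most $3k$ in $\beta$, $h_i$ and $\tanh h_i$. By Khovanskii's bound for Pfaffian functions, such a set has at most $2^{O(k^2)}$ connected components [13]. Each projects onto an interval of measure zero, that is, a point. ∎

Theorem 2 also determines the critical surfaces available to the agents of [2].

**Corollary 2.** *Let an agent $\mathcal M$ have any number of regions and fixed internal couplings. Couple it to one environmental region $E$ by $J_{iE}=J_{Ei}=J_c$ for all $i\in\mathcal M$, with all fields zero. For almost every $(J_c,J_{EE})$, every critical state satisfies*

$$m_E=0,\qquad \sum_{i\in\mathcal M}m_i=0 .$$

*If $\mathcal M=\{A,B\}$, a critical surface exists if and only if*

$$J_{AA}-J_{BA}=J_{BB}-J_{AB}=1\qquad\text{or}\qquad J_{AA}-J_{AB}=J_{BB}-J_{BA}=1.\tag{12}$$

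*Proof.* Take the branch given by Theorem 2. At $\theta'=0$, row and column $E$ of $J$ vanish, so (11) shows that some agent region $i$ is frozen. The polynomial

$$\sum_{j\in\mathcal M}J_{ij}m_j+J_cm_E-h_i^0$$

vanishes on the branch. By Lemma 1 it still vanishes when $J_c$ varies with $m$ fixed, so $m_E=0$. Then $0=h_E=J_c\sum_{i\in\mathcal M}m_i$, which proves the first claim.

For two regions, $m_B=-m_A$. Put $\delta=1-m_A^2$, $X=I-\delta J_{\mathcal M\mathcal M}$ and $u=(1,-1)^{\mathsf T}$. Expanding the determinant gives

$$\det(I-\Lambda)=(1-J_{EE})\det X-\delta J_c^2\,u^{\mathsf T}Xu .$$

By Lemma 1, $\det X=u^{\mathsf T}Xu=0$. If $m_A\ne0$, stationarity gives $Xu=(1-\sigma(m_A))u$, and then $u^{\mathsf T}Xu>0$. So $m=0$ and $\delta=1$. Since $X$ has rank at most one, $u^{\mathsf T}Xu=0$ implies $u^{\mathsf T}X=0$ or $Xu=0$, which is (12). Conversely, (12) makes $m=0$ critical for all $(J_c,J_{EE})$. ∎

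The couplings obtained by optimization in [2] satisfy

$$J_{AA}-J_{BA}\approx0.9993,\qquad J_{BB}-J_{AB}\approx1.0010 .$$

That agent is therefore within about $10^{-3}$ of the first solution in (12). For that solution, the critical coordinate $m_A-m_B$ receives no input from the environment in the linearized dynamics, and the environment is unmagnetized almost everywhere on the surface.

### C. Integrated information of agents that receive input

Theorem 2 leaves room for an agent with a frozen core and responsive sensors. Its integration diverges only if every partition of the sensors also excites the core. We now show that one combination of cuts fails to do so.

Split the regions into an agent $\mathcal M$ and an environment $\mathcal E$. A family has a *free environment* if, for each $e\in\mathcal E$, some coordinate of $\theta$ equals $H_e$ or $J_{ee}$ and enters no other entry. The family $(J_c,J_{EE})$ is an example. The agent *receives input* at a state $m$ if $J_{ie}m_e\ne0$ for some $i\in\mathcal M$ and $e\in\mathcal E$.

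**Theorem 3.** *Consider a family with a free environment, and let $n$ be the dimension over $\mathbb Q$ of the span of $\{r_i:i\in\mathcal M\}$. For almost every $\theta$, at every weakly stable stationary state at which the agent receives input,*

$$\varphi_{\mathcal M}(\tau)=O\big(\tau^{1-1/n}\big).$$

*In particular, $\varphi_{\mathcal M}(\tau)$ is bounded if the agent's sizes have rational ratios. The constant may depend on the network and the state.*

*Proof.* By Lemma 2 it suffices to treat one branch.

*Step 1: the subspace $V$ is invariant.* Apply Lemma 1 to the polynomials $\ell^{\mathsf T}(H(\theta)+J(\theta)m-h^0)$ with $\ell\perp V$. This gives

$$H(\theta)+J(\theta)\tanh h\in h^0+V\qquad\text{for all }\theta\in\mathbb R^d,\ h\in h^0+V.\tag{13}$$

Differentiating in $h$ gives $JDV\subseteq V$.

Let $e\in\mathcal E$. If $m_e\not\equiv0$ on the branch, differentiating (13) in $H_e$ or $J_{ee}$ shows that the unit vector $\mathbf e_e$ lies in $V$. If $m_e\equiv0$, the $e$th coordinate vanishes on $V$. It follows that $\Pi_{\mathcal M}V\subseteq V$.

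Let $\mathcal R$ be the set of agent regions that are not frozen. If $J_{ie}m_e\ne0$, then $JD\mathbf e_e\in V$ has a nonzero $i$th coordinate. So $\mathcal R$ is nonempty when the agent receives input.

*Step 2: the dynamics on $V$ is stable.* Let the columns of $Q$ be a basis of $V$, and let $Q^+$ be a left inverse. The restriction of $JD$ to $V$ has matrix $\Gamma=Q^+JDQ$. Consider the polynomial

$$W(\theta,m)=\det(I-\Gamma\otimes\Gamma).$$

Along the ray $h^0+sv$ used for Theorem 2 we have $DQ\to0$, because the rows of $Q$ for frozen regions are zero. Thus $W\to1$. By Lemma 1, $W$ does not vanish identically on the branch, so it is nonzero for almost every $\theta$.

Fix such a $\theta$. The real matrix $\Gamma$ has no eigenvalue $\lambda$ of modulus one, since $\lambda\bar\lambda$ is an eigenvalue of $\Gamma\otimes\Gamma$. Its eigenvalues belong to the spectrum of $JD$, which equals that of $\Lambda$. At a weakly stable state, $\Gamma$ therefore has spectral radius less than one.

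*Step 3: a proportional cut has a bounded response.* Choose $v\in\Pi_{\mathcal M}V$ with support exactly $\mathcal R$. By (13), $J\big(m-\tanh(h\pm sv)\big)\in V$ for every $s$. Letting $s\to\infty$ gives

$$J\big(\Pi_{\mathcal R}m\mp\operatorname{sgn}v\big)\in V .$$

Averaging over the two signs gives $J\Pi_{\mathcal R}m\in V$, and hence $f_0=\Pi_{\mathcal M}J\Pi_{\mathcal R}m\in V$. This is the forcing (2) of the real vector $c=\Pi_{\mathcal R}r$. Its response is $D\sum_{t<\tau}(JD)^tf_0$, which is bounded in $\tau$ by Step 2.

*Step 4: approximation by whole spins.* The agent's sizes generate a free abelian group of rank $n$. Take a basis $\omega_1,\dots,\omega_n>0$, and write $\Pi_{\mathcal R}r=\sum_a\omega_au_a$ with integer vectors $u_a$ supported on $\mathcal R$.

By Dirichlet's theorem [14], for each integer $L\ge1$ there are integers $q_a$ with

$$1\le q_1\le L^{n-1},\qquad |q_a-q_1\omega_a/\omega_1|\le1/L .$$

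The integer vector

$$c=\sum_aq_au_a=\frac{q_1}{\omega_1}\Pi_{\mathcal R}r+O(1/L)$$

is supported on $\mathcal R$ and is positive there for large $L$, so it defines a partition. The response is linear in $c$. Step 3 bounds the contribution of the main term by $O(L^{n-1})$, and weak stability bounds that of the error by $O(\tau/L)$. Take $L=\lceil\tau^{1/n}\rceil$. ∎

Isolating the same fraction of every responsive region thus leaves the critical mode unexcited. An agent can escape this partition only if its sizes prevent the fractions from being equal.

### D. Agents that attain the limit

Fix $n\ge2$ and put $\alpha=2^{1/n}$. The agent has sensors $S_0,\dots,S_{n-1}$ of sizes $r_0\alpha^{-j}$ and cores $C_0,\dots,C_{n-1}$ of size $r_0$. With indices modulo $n$, its effective fields are

$$h_{S_j}=\sum_lm_{S_l}+\sum_lm_{C_l}+\sum_{e\in\mathcal E}b_em_e,\qquad h_{C_j}=H_0+Km_{C_j}+m_{S_j}-m_{S_{j+1}}.\tag{14}$$

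The nonempty environment may have any finite number of regions, any fields and internal couplings, and any couplings from the agent. The weights $b_e$ are arbitrary.

At a stationary state all sensors have the same magnetization $s$. We take all cores at a common solution of $\mu=\tanh(H_0+K\mu)$, with one of two tunings.

- **(a)** $H_0=0$ and $K=1+\epsilon$, with $\mu>0$. Here $\mu\to\mu_0=0$ as $\epsilon\downarrow0$.
- **(b)** $H_0=\operatorname{artanh}\frac12-\frac23$ and $K=\frac43$, with $\mu=\mu_0=\frac12$. This places the cores at a spinodal point.

Call the sensors together with the environment the *periphery* $\mathcal P$. An environment is *admissible* if, with the cores clamped at $\mu_0$, the periphery has a stable stationary state with $s\ne0$. We use that state, continued to small $\epsilon$ in case (a).

Every environment with nonnegative parameters, in which each region receives a positive coupling from a sensor, is admissible. Indeed, the periphery is then excitatory. In its largest stationary state, $s$ is at least the positive root of $s=\tanh(ns)$. All its regions are therefore positive, and (7) gives stability.

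**Theorem 4.** *In every admissible environment:*

- *With tuning (a), the state is stable for small $\epsilon>0$, and $\varphi_{\mathcal M}(\infty)=\Theta(\epsilon^{-1/2})$.*
- *With tuning (b), the state is weakly stable, and $\varphi_{\mathcal M}(\tau)=\Omega(\tau^{1-1/n})$.*

*In both cases the integrated information of the whole agent–environment system stays bounded. The constants may depend on $n$ and the environment.*

*Proof.* Put $\gamma=K(1-\mu^2)$ and $T=\sum_{t<\tau}\gamma^t\geq1$. In (a) we take $\tau=\infty$, so that $\mu\sim\sqrt{3\epsilon}$ and $T\sim1/(2\epsilon)$. In (b), $\gamma=1$ and $T=\tau$. Constants below are uniform in $c$, in $\tau\geq1$ and in small $\epsilon$.

The range of $\Lambda$ consists of vectors with equal sensor coordinates. On such vectors, $\Lambda$ multiplies the core coordinates by $\gamma$. It is thus block triangular there, and its other diagonal block is a restriction of the stable block $\Lambda_{\mathcal P\mathcal P}$. This proves both stability claims.

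Take a partition, and write $x_j=c_{S_j}\alpha^j/r_0$, $y_j=c_{C_j}/r_0$ and $q=\sum_jc_{S_j}$. The forcing is zero on $\mathcal E$, and

$$f_{S_j}=s\sum_lx_l+\mu\sum_ly_l,\qquad f_{C_j}=K\mu y_j+s(x_j-x_{j+1}).$$

The sensor coordinates of $\xi$ are equal at all times, so $\xi_{C_j}(\tau)=(1-\mu^2)\,T f_{C_j}$.

The cyclic differences sum to zero, which gives $\sum_jf_{C_j}=K\mu\sum_jy_j$. Since $y_j\ge0$, we also have

$$\sum_j|f_{C_j}|\ge\sum_j\max\{0,s(x_j-x_{j+1})\}\ge|s|\,\Delta,\qquad \Delta=\max_jx_j-\min_jx_j .$$

Consequently

$$\varphi^c_{\mathcal M}\gtrsim\mu T\sum_jy_j,\qquad \varphi^c_{\mathcal M}\gtrsim T\Delta.\tag{15}$$

On the periphery,

$$\xi_{\mathcal P}(\tau)=\Big(\sum_{t<\tau}\Lambda_{\mathcal P\mathcal P}^t\Big)D_{\mathcal P}f_{\mathcal P}+\sum_{t<\tau}\Lambda_{\mathcal P\mathcal P}^{t}\,\Lambda_{\mathcal PC}\,\xi_C(\tau-1-t).\tag{16}$$

The matrix in parentheses has inverse $(I-\Lambda_{\mathcal P\mathcal P})(I-\Lambda_{\mathcal P\mathcal P}^\tau)^{-1}$, which is uniformly bounded. The last sum is $O(\|\xi_C(\tau)\|)$, because $\|\xi_C(t)\|$ is nondecreasing in $t$. Hence $|f_{S_j}|\lesssim\varphi^c_{\mathcal M}$. Combining this with the first bound in (15) and $s\neq0$ gives

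$$\varphi^c_{\mathcal M}\gtrsim q.\tag{17}$$

If $q=0$, some core spin is isolated, and (15) gives $\varphi^c_{\mathcal M}\gtrsim\mu T$.

If $q\ge1$, we use the classical norm argument for badly approximable vectors [14]. The number $\sum_jc_{S_j}\alpha^j$ is a nonzero algebraic integer in $\mathbb Q(\alpha)$. Its images under the $n$ complex embeddings are

$$\zeta_l=r_0\sum_jx_je^{2\pi ijl/n},\qquad l=0,\dots,n-1,$$

and their product is a nonzero integer. We have $\zeta_0\le2q$. For $l\ne0$ the roots of unity sum to zero, so $|\zeta_l|\le nr_0\Delta$. Therefore $\Delta\gtrsim q^{-1/(n-1)}$. By (15) and (17),

$$\varphi^c_{\mathcal M}\gtrsim\max\big\{q,\;Tq^{-1/(n-1)}\big\}\ge T^{1-1/n}.$$

Together the two cases give $\varphi_{\mathcal M}\gtrsim\min\{\mu T,\,T^{1-1/n}\}$, which proves both lower bounds. Isolating one core spin costs $O(\mu T)$ by (16), which gives the upper bound in (a).

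Finally, take the whole system as the mechanism and isolate one environmental spin. The forcing is equal on all sensors and zero on the cores. Then $\xi_C=0$, and (16) is bounded. ∎

The agent's sizes have rank $n$ over $\mathbb Q$. The admissible environments include the open set on which all environmental parameters are positive. There the agent receives input, and $s$ increases strictly with each $H_e$. Tuning (b) therefore shows that the exponent in Theorem 3 is optimal for every $n\ge2$.

Tuning (a) compares directly with [2]. Take one zero-field environmental region, coupled to and from each sensor by $J_c$. Reversing the spins of that region changes the sign of $J_c$. The divergence therefore holds for all $J_c\ne0$ and all $J_{EE}\ge0$, with a magnetized environment throughout.

## IV. Discussion

The expectation stated in [2] is partly confirmed. Critical surfaces exist with arbitrarily many regions, and they can be unbounded. In our examples the agent's integration diverges while that of the agent–environment system stays finite. This separates the two more sharply than a comparison of prefactors does, although we do not claim that the agent also dominates each of its own parts.

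Heterogeneity by itself does not create these surfaces. It cannot produce an interval of critical temperatures, and in the largest state of an excitatory network it cannot improve on the homogeneous model in the sense of (5). Where a surface exists, a part of the network is critical on its own and its stationary activity is exactly shielded from the changing parameters. Observing a critical surface is therefore not, by itself, evidence of regulation.

The results also show that the choice of partitions matters. With equal sizes and tuning (b), every single-spin partition of the agent (14) has a cost that grows linearly in $\tau$, by (15). Isolating one spin from each sensor at once has a bounded cost. The dependence on rational relations between sizes arises because (3) counts whole spins and takes $N\to\infty$ first.

## V. Conclusion

For stationary mean field networks with finitely many regions, criticality across a positive-measure set of environments requires a frozen core. In almost every free environment, a weakly stable agent that receives input has integrated information at most of order $\tau^{1-1/n}$, and this order is attained.

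These results do not cover plastic couplings, nonstationary attractors, or the sparse networks in which Griffiths phases are studied. Theorems 2 and 3 concern exact divergence, and the example in Section III A shows that large finite values can be much easier to sustain. It remains open how close to criticality a network with $k$ regions and bounded couplings can stay over a range of environments when all of its regions respond appreciably.

## Appendix: Algebraic relations along a branch

We use the following case of Theorem 3 of Ax [10].

> Let $p\ge1$, and let $y_1,\dots,y_p\in t\,\mathbb C[[t]]$ be linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\dots,y_p,e^{y_1},\dots,e^{y_p})$ has transcendence degree at least $p+1$ over $\mathbb C$.

### 1. Proof of Lemma 1

Let $p=\dim V$. If $p=0$, then $m$ is constant, and $W(\cdot,m)$ is a polynomial that vanishes on a ball, hence everywhere.

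Suppose $p\ge1$. Choose an integer matrix $Q$ whose columns are a basis of $V$, and write $h(\theta)=h^0+Qg(\theta)$. By minimality of $V$, no nontrivial rational combination of $g_1,\dots,g_p$ is constant. Put $z_a=e^{2g_a}$. Then

$$m_i=R_i(z):=\frac{e^{2h_i^0}\prod_az_a^{Q_{ia}}-1}{e^{2h_i^0}\prod_az_a^{Q_{ia}}+1},\qquad g=Q^+\big(H(\theta)+J(\theta)R(z)-h^0\big).\tag{A1}$$

Thus $g$ is a rational function of $\theta$ and $z$.

Fix $\theta_*$ in the ball. For each nonzero $\lambda\in\mathbb Q^p$, the Taylor series of $\lambda^{\mathsf T}g$ at $\theta_*$ has a nonzero homogeneous term of positive degree. Choose a direction $\eta$ outside the zero sets of these countably many polynomials. Then the series

$$y_a(t)=2g_a(\theta_*+t\eta)-2g_a(\theta_*)$$

are linearly independent over $\mathbb Q$.

By (A1), $\mathbb C(y,e^y)\subseteq\mathbb C(t,z_1,\dots,z_p)$ along this line. Ax's theorem therefore shows that $t,z_1,\dots,z_p$ are algebraically independent over $\mathbb C$. The relation $W(\theta_*+t\eta,R(z))=0$ must then be an identity of rational functions in independent variables $t$ and $z$.

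Set $t=0$ and let $z$ range over $(0,\infty)^p$, where the denominators in (A1) are positive. This gives $W(\theta_*,\tanh h)=0$ for all $h\in h^0+V$. Since $\theta_*$ was arbitrary in the ball and $W$ is polynomial in $\theta$, the identity holds for all $\theta\in\mathbb R^d$. ∎

### 2. Proof of Lemma 2

The stationary pairs $(\theta,m)$ form a real analytic subset of $\mathbb R^d\times(-1,1)^k$. Such a set is a countable union of analytic submanifolds [15]. On each submanifold, consider the projection onto $\theta$. By Sard's theorem, the points where it is not a submersion project onto a null set, which we discard.

Near any remaining point, the fibre of the projection is an analytic manifold. If it had positive dimension, it would contain a nonconstant analytic arc. Define $Q$, $g$ and $z$ along this arc as above, with $p\ge1$. Since $\theta$ is constant on the arc, (A1) gives $\mathbb C(g,z)=\mathbb C(z)$. This field has transcendence degree at most $p$, which contradicts Ax's theorem.

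The projection is therefore a local analytic diffeomorphism at each remaining point, and the submanifold is locally the graph of a branch. Countably many such graphs cover these points. ∎
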